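\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\bd}{{\rm bd}\,}
\newcommand{\Nr}{N_{\rm ran}}

\title{THE COST OF ITERATION PROCEDURES\\ IN NONLINEAR REGULARITY MODELS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inclusion $0\in F(x)$ is considered for a Lipschitz set-valued mapping $F$ from $\R^n$, with $n\ge2$ fixed, to a normed space. We determine, up to logarithmic factors, how many evaluations of $F$ (without derivatives) are needed in the worst case to reduce the residual to $\eps$ under nonlinear regularity hypotheses of Khanh, Kruger and Thao, \emph{SIAM J. Optim.}, 25 (2015). For a H\"older modulus of order $q\in(0,1)$, the scheme behind their induction theorem can be carried out with $O(\eps^{-n(1-q)})$ evaluations. We show that, under global metric regularity, the optimal exponent is $n(n-1)(1-q)/(n-1+q)$, even for randomized procedures. Under local regularity, with a sufficiently small initial residual, the exponent is the same if $q\ge1/(n+1)$ and equals $n(1-2q)/(1-q)$ otherwise. We also find the exponent as a function of the parameters of the induction scheme, for a family of power-type parameters. The lower bound for global regularity carries over to single-valued systems of four equations at the price of nine additional variables.
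\end{abstract}

\section{Introduction}

Regularity estimates turn information about the residual of an inclusion $y\in F(x)$ into information about the location of its solutions; cf.\ \cite{DonRoc14,Iof00}. A mapping $F:X\rightrightarrows Y$ is \emph{metrically regular on a set $W\subset X\times Y$ with functional modulus $\mu$} if
\begin{equation}\label{reg}
d(x,F^{-1}(y))\le\mu(d(y,F(x)))\quad\mbox{for all}\quad(x,y)\in W.
\end{equation}
Nonlinear moduli, above all the H\"older ones $\mu(t)\asymp t^q$ with $0<q<1$, have been studied in \cite{BorZhu88,FraQui12,Iof13,KKT}. The choice $W=X\times\{0\}$ gives an error bound (subregularity), and $W=X\times Y$ gives global regularity.

Khanh, Kruger and Thao \cite{KKT} derive estimates \eqref{reg} from an \emph{induction theorem} originating in \cite{Kha86}. Their criteria display the underlying iteration procedure. A typical hypothesis \cite[Theorem~4.7(iii)]{KKT} says that a residual smaller than $\tau$ can be made smaller than $b(\tau)$ by a step shorter than $m(\tau)$:
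\begin{equation}\label{ind}
d(y,F(u))<\tau\quad\Longrightarrow\quad d\bigl(y,F(B(u,m(\tau)))\bigr)<b(\tau).
\end{equation}
It leads to \eqref{reg} with a modulus satisfying $\mu(\tau)\ge m(\tau)+\mu(b(\tau))$. The authors point to the freedom in choosing such parameters as an aid in designing particular schemes.

This article asks how efficient such schemes can be. Let $F:\R^n\rightrightarrows Y$ be Lipschitz, with $n\ge2$ fixed and $Y$ normed. We count the evaluations of $F$ needed to find an $x$ with $d(0,F(x))\le\eps$. If the current residual is below $\tau$, then a search of the ball of radius $\mu(\tau)$ halves it with $O((\mu(\tau)/\tau)^n)$ evaluations. In the H\"older case, the total is $O(\eps^{-n(1-q)})$. We find how far this exponent can be lowered in three settings. The normalizations of the moduli are given in the theorems. In each setting, a lower bound for randomized procedures is matched by a deterministic procedure up to a factor $O(\log^n(1/\eps))$.

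1) \emph{Global regularity.} For $W=\R^n\times Y$, the optimal exponent is
\begin{equation}\label{gamma}
\gamma_n(q):=\frac{n(n-1)(1-q)}{n-1+q}.
\end{equation}
It lies strictly between $(n-1)(1-q)$ and $n(1-q)$. This is a particular case of Theorem~\ref{T1}, which treats concave moduli with $\mu(t)\ge2t$.

2) \emph{Local regularity.} Suppose $W$ is a product of balls and the initial residual is small enough. Then the exponent is still $\gamma_n(q)$ if $q\ge1/(n+1)$. For smaller $q$, it takes the larger value $n(1-2q)/(1-q)$ (Theorem~\ref{T2}).

3) \emph{Induction schemes.} The parameters $m(\tau)=2\tau^{q+s}$ and $b(\tau)=\tau-\tau^{1+s}/2$ yield the same H\"older estimate for all $s\ge0$, but not the same cost. The optimal exponent is
\[
\max\Bigl\{(n-1)(1-q),\ n(1-q)-\frac{ns}{n+1}\Bigr\}
\]
if \eqref{ind} holds on $\R^n$ for $y=0$, and
\[
\max\Bigl\{(n-1)(1-q),\ \frac{n(n-1)(1-q)}{n-1+q+ns}\Bigr\}
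\]
if it holds for all $y$ (Theorem~\ref{T3}).

The exponent $n(1-q)$ itself belongs to Lipschitz global optimization, where the cost is governed by packing numbers of near-optimal sets; cf.\ \cite{Mun11} and, for methods with certificates, \cite{BCG21}. Its optimality under a bare error bound follows by the classical hidden-minimum argument \cite{NemYud83}, and we include it only for comparison. The dimension $n-1$ of a separating surface is familiar from local search and from the computation of Brouwer fixed points and stationary points \cite{LTT89,HPV89,Vav93}.

Two earlier constructions are close to ours. Our procedure adapts the \emph{parallel trap} of Bubeck and Mikulincer \cite{BubMik20}, in the form given by Hollender and Zampetakis \cite{HolZam23} for smooth functions. Our examples contain a hidden channel, as do those of Kornowski and Shamir \cite{KorSha22}, whose lower bound concerns stationarity at fixed accuracy in growing dimension. Here the width and the length of the channel are tied to the modulus and to $\eps$, and this produces the exponents above. To our knowledge, the results 1)--3) are new.

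Section~\ref{S2} describes the model and proves one lower and one upper estimate with free parameters. These are applied to metric regularity in Section~\ref{S3} and to condition \eqref{ind} in Section~\ref{S4}. Section~\ref{S5} gives a lower bound for single-valued mappings, for which we do not obtain the exact exponent. Section~\ref{S6} lists the remaining questions.

Throughout, $n\ge2$, the norm of $\R^n$ is Euclidean, and $Y\ne\{0\}$ is a real normed space. Open and closed balls are written $B(x,r)$ and $\overline B(x,r)$. We put $[f\le t]:=\{x\mid f(x)\le t\}$ and $t_+:=\max\{t,0\}$. Logarithms are to base 2. An $\eta$-net of a set is a subset that has a point within distance $\eta$ of every point of the set. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they and the constants implicit in $\asymp$ depend only on $n$ and, where present, on $q$ and $s$.

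\section{Basic estimates}\label{S2}

\subsection{The model}

We call $F:\R^n\rightrightarrows Y$ \emph{admissible} if it has nonempty closed values, is 1-Lipschitz for the Hausdorff distance, and its \emph{residual} $f(x):=d(0,F(x))$ satisfies $f(0)<1$. The residual is then 1-Lipschitz.

A \emph{procedure} chooses points $x_1,x_2,\ldots$ in $\R^n$, where $x_i$ is an arbitrary function of the sets $F(x_1),\ldots,F(x_{i-1})$. In a \emph{randomized} procedure, $x_i$ also depends measurably on a random seed.

\begin{definition}
Let $\mathcal F$ be a class of admissible mappings and $\eps>0$.
\begin{enumerate}
\item[\rm(i)] $N(\mathcal F,\eps)$ is the least $k\ge1$ such that some procedure achieves $\min_{i\le k}f(x_i)\le\eps$ for every $F\in\mathcal F$.
\item[\rm(ii)] $\Nr(\mathcal F,\eps)$ is defined in the same way for randomized procedures that succeed with probability at least $1/2$ for every $F\in\mathcal F$.
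\item[\rm(iii)] $\mathcal F$ has exponent $\gamma$ if, for all small $\eps$ and some $c,C>0$ independent of $\eps$,
\[
c\eps^{-\gamma}\le\Nr(\mathcal F,\eps)\le N(\mathcal F,\eps)\le C\eps^{-\gamma}\log^n(1/\eps).
\]
\end{enumerate}
\end{definition}

The procedures constructed below use only the numbers $f(x_i)$. For lower bounds, we associate with a 1-Lipschitz function $f:\R^n\to\R_+$ the mapping
\[
F_f(x):=\{v\in Y\mid\|v\|\ge f(x)\}.
\]
It satisfies
\begin{equation}\label{Ff}
d(y,F_f(x))=(f(x)-\|y\|)_+,\qquad F_f^{-1}(y)=[f\le\|y\|].
\end{equation}
Its residual is $f$, and it is admissible if $f(0)<1$.

\subsection{A lower estimate}

We begin with the standard averaging argument.

\begin{lemma}\label{L1}
Let $f_*:\R^n\to(\eps,\infty)$. Let functions $f_p$ with $F_{f_p}\in\mathcal F$ depend measurably on a random parameter $p$. Suppose that $\mathbb P\{f_p(x)\ne f_*(x)\}\le\beta$ for every $x\in\R^n$. Then $\Nr(\mathcal F,\eps)\ge1/(2\beta)$.
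\end{lemma}

\begin{proof}
Fix the seed, and let $x_1,\ldots,x_k$ be the points chosen when the answers come from $f_*$. They do not depend on $p$. With probability at least $1-k\beta$, the functions $f_p$ and $f_*$ agree at all of them. In this event, the procedure chooses the same points for $F_{f_p}$ and fails. Averaging over the seed shows that a successful procedure must have $k\beta\ge1/2$.
\end{proof}

Our main family of examples is determined by numbers $\eps,\sigma,\ell,h$ and a nondecreasing 1-Lipschitz function $\varphi:\R_+\to\R_+$ such that
\begin{equation}\label{par}
0<\sigma\le\eps<\tfrac12,\quad \ell>0,\quad 0\le h\le\ell,\quad
\varphi(r)\le\frac{\sigma r}{2\ell}\ \mbox{ for } 0\le r\le2\ell .
\end{equation}
Let $0<\|p\|\le\ell$. If $h=0$, let $\Gamma_p$ be the segment $[0,p]$. If $h>0$, let $\Gamma_p:=\{z\in[0,p]\mid\|z-p\|\in h\Z\}$. Define
\begin{equation}\label{fp}
f_p(x):=\min\Bigl\{2\eps+\varphi(\|x\|),\ \min_{z\in\Gamma_p}\bigl(2\eps-\varphi(\|z\|)+\|x-z\|\bigr),\ \|x-p\|\Bigr\}.
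\end{equation}
The first term is a bowl. The second is a channel (a chain of pits if $h>0$) leading from the bottom of the bowl to $p$. The third creates a zero at $p$. The first two terms are at least $\eps$. Thus $f_p$ is nonnegative and 1-Lipschitz, and $f_p(0)\le2\eps<1$.

\begin{lemma}\label{L2}
Suppose \eqref{par} holds and $\mathcal F$ contains all the mappings $F_{f_p}$. Then
\[
\Nr(\mathcal F,\eps)\ge c\min\left\{\Bigl(\frac\ell\eps\Bigr)^n,\ \Bigl(\frac\ell\sigma\Bigr)^{n-1}\Bigl(1+\frac h\sigma\Bigr)\right\}.
\]
\end{lemma}

\begin{proof}
Since $\Nr\ge1$, we may assume $\ell\ge3\eps$. Let $p$ be uniformly distributed in $B(0,\ell)$, put $f_*:=2\eps+\varphi(\|\cdot\|)$, and fix $x$.

If $\|x\|\ge2\ell$, then $f_*(x)\le3\eps+\|x\|-2\ell\le\|x\|-\ell$. The other two terms in \eqref{fp} are at least $\|x\|-\ell$, so $f_p(x)=f_*(x)$.

Let $\|x\|<2\ell$, so that $f_*(x)\le3\eps$. The third term is smaller than $f_*(x)$ with probability at most $(3\eps/\ell)^n$. Suppose the second term is smaller than $f_*(x)$, and put $\lambda:=\sigma/(2\ell)\le1/6$. For some $z\in\Gamma_p$,
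\[
\|x-z\|<\varphi(\|x\|)+\varphi(\|z\|)\le\lambda(2\|x\|+\|x-z\|).
\]
Hence $\|x-z\|<3\lambda\|x\|$. In particular, $x\ne0$, $z\ne0$ and
\begin{equation}\label{hit}
\Bigl\|\frac{x}{\|x\|}-\frac{p}{\|p\|}\Bigr\|\le\frac{2\|x-z\|}{\|x\|}<\frac{3\sigma}\ell,
\qquad\bigl|\|x\|-\|z\|\bigr|<3\sigma .
\end{equation}
The first condition confines $p/\|p\|$ to a spherical cap of probability at most $C(\sigma/\ell)^{n-1}$.

If $h>0$, the second condition places $\|p\|$ in $\|x\|+h\Z+(-3\sigma,3\sigma)$. This set meets $[0,\ell]$ in a set of measure at most $12\sigma\ell/h$. The density of $\|p\|$ is at most $n/\ell$, so this event has probability at most $\min\{1,12n\sigma/h\}$.

The norm and the direction of $p$ are independent. Therefore, for all $h\in[0,\ell]$,
\[
\mathbb P\{f_p(x)\ne f_*(x)\}\le C\Bigl(\frac\eps\ell\Bigr)^n+C\Bigl(\frac\sigma\ell\Bigr)^{n-1}\Bigl(1+\frac h\sigma\Bigr)^{-1},
\]
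and Lemma~\ref{L1} applies.
\end{proof}

To check regularity of these examples, we join each $x$ to $p$ by a \emph{route}. Choose a term of \eqref{fp} that equals $f_p(x)$; for the second term, also fix a minimizing $z$. For the three terms, the route is the polygonal line
\[
x\to0\to p,\qquad x\to z\to p,\qquad x\to p,
\]
respectively. On the first segment of the route, define the \emph{level} as the value of the chosen term, with $z$ fixed. On the second segment, if there is one, define it as $2\eps-\varphi(\|\cdot\|)$. The level starts at $f_p(x)$ and is continuous, nonnegative and nonincreasing along the route.

Let $\Lambda(x,t)$ be the length of the part of the route where the level exceeds $t$. The function $f_p$ is at most the level on the first segment and at those points of the second segment that belong to $\Gamma_p$. From any point of the second segment, $\Gamma_p$ is reached by advancing at most $h$. Since also $f_p(p)=0$,
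\begin{equation}\label{route}
d(x,[f_p\le t])\le\Lambda(x,t)+h\quad\mbox{for}\quad0\le t<f_p(x).
\end{equation}
The summand $h$ can be omitted if $t=0$, because $\Lambda(x,0)$ is the whole length of the route. It can also be omitted if $f_p(x)<\eps$, because then only the third term can be chosen.

\subsection{An upper estimate and the Ekeland variational principle}

The next lemma performs one halving of the residual.

\begin{lemma}\label{L3}
Let $0<\sigma\le\tau\le r$, $0\le h\le r$ and $R:=10\sqrt n\,r\tau/\sigma$. Let $f:\R^n\to\R_+$ be 1-Lipschitz with $f(x_0)<\tau$. Suppose that
\begin{enumerate}
\item[\rm(H)] whenever $f(z)<\tau$ and $U$ is a closed cube with $\overline B(z,r)\subset U\subset\overline B(x_0,R)$ and $\min_Uf>\tau/4$, there is a $w$ with $d(w,\bd U)\le h$ and $f(w)\le f(z)-3\sigma$.
\end{enumerate}
Then a procedure depending only on $x_0,\tau,\sigma,r,h$ finds an $x\in\overline B(x_0,R)$ with $f(x)<\tau/2$, using at most
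\begin{equation}\label{cost}
C\Bigl(\frac r\tau\Bigr)^n+C\Bigl(\frac r\sigma\Bigr)^{n-1}\Bigl(1+\frac h\sigma\Bigr)\log^n\frac{2\tau}\sigma
\end{equation}
evaluations of $f$.
\end{lemma}

\begin{proof}
For $\nu\in\Z^n$, write $|\nu|:=\max_i|\nu_i|$ and set
\[
Q_\nu:=x_0+2r(\nu+[0,1]^n),\quad S_\nu:=\{x\mid d(x,\bd Q_\nu)\le h\},\quad g(\nu):=\min_{S_\nu}f.
\]
For $0<\eta\le r$, the set $S_\nu$ has an $\eta$-net with at most $C(r/\eta)^{n-1}(1+h/\eta)$ points.

A \emph{box} $P$ is a product of $n$ finite intervals of integers. Its boundary $\partial P$ consists of the points of $P$ having a coordinate at an end of the corresponding interval.

Let $J\ge3$ be the least integer with $2^{J-1}\ge\tau/\sigma$, so that $2^{J-1}\le4\tau/\sigma$. Put $\lambda_j:=(2-j/J)\sigma$. For $j=J,J-1,\ldots,2$, we construct nested boxes $P_j$ with sides of length at most $2^j$, and points $\nu_j\in P_j$ and $z_j\in S_{\nu_j}$, such that $f(z_j)<\tau$ and
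\begin{equation}\label{inv}
g(\nu)+\lambda_j|\nu-\nu_j|>f(z_j)\quad\mbox{for all}\quad\nu\in\partial P_j.
\end{equation}
These conditions hold for $P_J:=\{\nu\mid|\nu|\le2^{J-1}\}$, $\nu_J:=0$ and $z_J:=x_0$.

\smallskip
\underline{Step 1}. \emph{Passing from $j\ge3$ to $j-1$.}
Put $a:=2^{j-3}$ and $\eta:=a\sigma/(2J)\le r$. Let $H_j$ be the set of points of $P_j$ having a coordinate divisible by $a$. For every $\nu\in H_j$, evaluate $f$ on an $\eta$-net of $S_\nu$.

Consider all pairs $(\nu,z)$ with $\nu\in H_j$ and $z$ in the net of $S_\nu$, together with the pair $(\nu_j,z_j)$. Let $(\nu_{j-1},z_{j-1})$ minimize $f(z)+\lambda_j|\nu-\nu_j|$ among them. Then
\[
f(z_{j-1})+\lambda_j|\nu_{j-1}-\nu_j|\le f(z_j).
\]
By \eqref{inv}, minimality and the triangle inequality,
\begin{align}
g(\nu)+\lambda_j|\nu-\nu_{j-1}|&>f(z_{j-1})&&\mbox{for all }\nu\in\partial P_j,\label{old}\\
g(\nu)+\lambda_j|\nu-\nu_{j-1}|&\ge f(z_{j-1})-\eta&&\mbox{for all }\nu\in H_j.\label{new}
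\end{align}

Take a cube of side $3a$, with vertices in $a\Z^n$, whose central subcube of side $a$ contains $\nu_{j-1}$. Let $P_{j-1}$ be its intersection with $P_j$. The sides of $P_{j-1}$ are at most $3a\le2^{j-1}$. Every $\nu\in\partial P_{j-1}\setminus\partial P_j$ belongs to $H_j$ and satisfies $|\nu-\nu_{j-1}|\ge a$. Since $(\lambda_{j-1}-\lambda_j)a=2\eta$, inequalities \eqref{old} and \eqref{new} give \eqref{inv} for $j-1$.

\smallskip
\underline{Step 2}. \emph{The final search.}
For $j=3$, we have $a=1$ and $H_3=P_3$. Since $g(\nu_2)\le f(z_2)$, inequality \eqref{old} shows that $\nu_2\notin\partial P_3$. Hence every $\nu$ with $|\nu-\nu_2|\le1$ lies in $H_3$, and \eqref{new} yields
\begin{equation}\label{eke}
g(\nu)>f(z_2)-3\sigma\quad\mbox{whenever}\quad|\nu-\nu_2|\le1.
\end{equation}

Let $U$ be the union of the corresponding cubes $Q_\nu$. It is a cube of side $6r$. It contains $\overline B(z_2,r)$ because $h\le r$, and it lies in $\overline B(x_0,R)$ because $P_3\subset P_J$. Every point within distance $h$ of $\bd U$ belongs to one of the corresponding sets $S_\nu$.

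Thus \eqref{eke} and (H) force $\min_Uf\le\tau/4$. Evaluating $f$ on a $\tau/8$-net of $U$ produces the required point and takes at most $C(r/\tau)^n$ evaluations.

\smallskip
\underline{Step 3}. \emph{The cost of Step 1.}
The set $H_j$ has at most $9n(8a+1)^{n-1}$ points. Hence one pass takes at most
\[
C\Bigl(\frac{Jr}\sigma\Bigr)^{n-1}\Bigl(1+\frac{Jh}{a\sigma}\Bigr)
\]
evaluations. Summing over $a=1,2,4,\ldots,2^{J-3}$ and using $J\le3\log(2\tau/\sigma)$, we obtain \eqref{cost}.
\end{proof}

\begin{remark}
1. Condition \eqref{inv} says that no boundary point improves on the current one in the order used in the Ekeland variational principle. This invariant and the slow growth of $\lambda_j$ are taken from \cite{HolZam23}.

2. Applying the same device to $f$ itself would only locate a point of small slope. Under nonlinear regularity, such a point need not be close to a zero on the scale we require. This is why we apply it to $g$, which records minima over cell boundaries.
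\end{remark}

\section{Regularity on a set and at a point}\label{S3}

In what follows, a \emph{modulus} is a continuous concave function $\mu:\R_+\to\R_+$ with $\mu(0)=0$ and $\mu(t)\ge2t$. The last condition normalizes $\mu$ against the Lipschitz constant of $F$. A modulus is strictly increasing, and $\mu(t)/t$ is nonincreasing. The model example is
\[
\mu_q(t):=2t+t^q,\qquad0<q<1.
\]

For $V\subset Y$, let $\mathcal R(\mu,V)$ be the class of admissible mappings that satisfy \eqref{reg} with $W=\R^n\times V$. For $\tau>0$, let $\sigma=\sigma_\mu(\tau)$ be the unique solution of
\[
\sigma^{n-1}\mu(\sigma)=\tau^n,
\]
and set
\begin{equation}\label{K}
K_\mu(\tau):=\Bigl(\frac{\mu(\sigma)}\sigma\Bigr)^{n-1}=\Bigl(\frac{\mu(\sigma)}\tau\Bigr)^n=\Bigl(\frac\tau\sigma\Bigr)^{n(n-1)}.
\end{equation}
Then $\sigma\le\tau\le\mu(\sigma)$, and $K_\mu$ is nonincreasing. Finally, put $T_\eps:=\{1,\frac12,\frac14,\ldots\}\cap(\eps,1]$.

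\begin{theorem}\label{T1}
Let $\mu$ be a modulus and $0<\eps<1/2$.
\begin{enumerate}
\item[\rm(i)] For $\mathcal F=\mathcal R(\mu,\{0\})$,
\[
c\Bigl(\frac{\mu(\eps)}\eps\Bigr)^n\le\Nr(\mathcal F,\eps)\le N(\mathcal F,\eps)\le C\sum_{\tau\in T_\eps}\Bigl(\frac{\mu(\tau)}\tau\Bigr)^n.
\]
\item[\rm(ii)] For $\mathcal F=\mathcal R(\mu,Y)$,
\[
cK_\mu(\eps)\le\Nr(\mathcal F,\eps)\le N(\mathcal F,\eps)\le C\sum_{\tau\in T_\eps}K_\mu(\tau)\log^n(2K_\mu(\tau)).
\]
\end{enumerate}
The constants depend only on $n$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Take $\varphi(r):=\mu^{-1}(2r)$. This function is increasing and convex with $\varphi(r)\le r$ on $\R_+$, so it is 1-Lipschitz. By convexity, \eqref{par} holds for any $\sigma\in(0,\eps]$, $\ell:=\mu(\sigma)/4$ and $h\in[0,\ell]$.

Convexity also gives $\varphi(r+\rho)-\varphi(r)\ge\varphi(\rho)$. Hence, on each segment of a route, a piece of length $\rho$ lowers the level by at least $\varphi(\rho)$. There are at most two segments, so
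\begin{equation}\label{Lam}
\Lambda(x,t)\le2\varphi^{-1}(f_p(x)-t)=\mu(f_p(x)-t).
\end{equation}

For (i), take $\sigma:=\eps$ and $h:=\ell$. By \eqref{route} with $t=0$, we have $F_{f_p}\in\mathcal R(\mu,\{0\})$. For (ii), take $\sigma:=\sigma_\mu(\eps)$ and $h:=0$. By \eqref{Ff}, \eqref{route} and \eqref{Lam}, we have $F_{f_p}\in\mathcal R(\mu,Y)$. Lemma~\ref{L2} gives both bounds.

\smallskip
\emph{Upper bounds.} Starting from the origin, it is enough to pass, for each $\tau\in T_\eps$, from a point $x_0$ with $f(x_0)<\tau$ to a point with residual below $\tau/2$.

In (i), the ball $\overline B(x_0,\mu(\tau))$ contains a zero of $f$, and we search a $\tau/4$-net of this ball.

In (ii), let $0\le t<f(x)$, $v\in F(x)$ and $y:=tv/\|v\|$. Then $d(y,F(x))\le\|v\|-t$ and $F^{-1}(y)\subset[f\le t]$. Applying \eqref{reg} and taking the infimum over $v$, we get
\begin{equation}\label{sub}
d(x,[f\le t])\le\mu(f(x)-t)\quad\mbox{for}\quad0\le t<f(x).
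\end{equation}
In particular, $f$ has no local minimizer with a positive value.

We check (H) for $\sigma:=\sigma_\mu(\tau)$, $r:=3\mu(\sigma)\ge\mu(3\sigma)$ and $h:=0$. Let $z$ and $U$ be as in (H). By \eqref{sub}, the cube $U$ contains a point where $f\le(f(z)-3\sigma)_+$. Since $f$ is positive on $U$, it follows that $\min_Uf\le f(z)-3\sigma$. This minimum is not attained in the interior of $U$, which proves (H).

By \eqref{K}, the cost \eqref{cost} is at most $CK_\mu(\tau)\log^n(2K_\mu(\tau))$.
\end{proof}

In the H\"older case, $\sigma_\mu(\tau)\asymp\tau^{n/(n-1+q)}$, and the sums are dominated by their last terms.

\begin{corollary}\label{C1}
Let $0<q<1$, and let $\mu$ be a modulus such that $\mu(t)/t^q$ stays between two positive constants on $(0,1]$. Then $\mathcal R(\mu,\{0\})$ has exponent $n(1-q)$, and $\mathcal R(\mu,Y)$ has exponent $\gamma_n(q)$.
\end{corollary}

\begin{remark}
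1. For every fixed modulus, the bounds in Theorem~\ref{T1} agree up to a factor $O(\log^{n+1}(1/\eps))$. Indeed, each summand is at most its value at $\tau=\eps$, and $K_\mu(\eps)\le(\mu(1)/\eps)^n$.

2. The examples have $f_p(0)\le2\eps$. The lower bounds therefore apply already to a single halving of the residual.

3. The criterion \cite[Theorem~4.8]{KKT} with $W=\R^n\times V$ deduces \eqref{reg} from the following condition: if $y\in V$ and $d(y,F(u))>0$, then some $u'\ne u$ satisfies
\[
\mu(d(y,F(u')))\le\mu(d(y,F(u)))-\|u-u'\|.
\]
Conversely, for $F\in\mathcal R(\mu,V)$, a nearest point of $F^{-1}(y)$ can serve as $u'$. Thus Theorem~\ref{T1} concerns exactly the admissible mappings covered by that criterion.
\end{remark}

The procedure of Lemma~\ref{L3} may travel a distance of order $r\tau/\sigma$. For the parameters used above and $q<1/(n+1)$, this distance is unbounded as $\tau\downarrow0$. The next theorem shows that the local problem is in fact harder in this range.

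Let $\mathcal L(q,\tau_0)$ be the class of admissible mappings with $f(0)<\tau_0$ that are metrically regular with modulus $\mu_q$ on the product of the open unit balls of $\R^n$ and $Y$.

\begin{theorem}\label{T2}
Let $0<q<1$. For every sufficiently small $\tau_0>0$, depending on $n$ and $q$, the class $\mathcal L(q,\tau_0)$ has exponent
\[
\begin{cases}
\gamma_n(q)&\mbox{if }q\ge1/(n+1),\\[2pt]
n(1-2q)/(1-q)&\mbox{if }q<1/(n+1).
\end{cases}
\]
\end{theorem}

\begin{proof}
Put $\gamma':=n(1-2q)/(1-q)$. The identity
\[
(1-2q)(n-1+q)-(n-1)(1-q)^2=q(1-(n+1)q)
\]
shows that the claimed exponent is $\gamma:=\max\{\gamma_n(q),\gamma'\}$.

\smallskip
\emph{Lower bound.} Let $5\eps<\tau_0<1$. The examples of Theorem~\ref{T1}(ii) belong to $\mathcal L(q,\tau_0)$ and give the bound $c\eps^{-\gamma_n(q)}$.

For the other bound, put $\rho:=\eps^{q/(1-q)}<1$ and $a:=\rho/\sqrt n$. Fix $e\in\R^n$ with $\|e\|=2$. For $p$ uniformly distributed in $[0,a]^n$, let
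\[
f_*(x):=2\eps+\eps\min\{3,\|x-e\|\},\qquad \tilde f_p(x):=\min\{f_*(x),\,d(x,p+a\Z^n)\}.
\]
Let $\|x\|<1$ and $0<\Delta\le\tilde f_p(x)$. We claim that $\tilde f_p$ can be lowered by $\Delta$ within distance $\mu_q(\Delta)$ of $x$.

If $\tilde f_p(x)$ equals the distance to the lattice, a move of length $\Delta$ suffices. Suppose $\tilde f_p(x)=f_*(x)$. If $\Delta\le\eps\rho$, move towards $e$ by $\Delta/\eps\le\min\{\Delta^q,1\}$. If $\Delta>\eps\rho$, move to a nearest lattice point, which is within distance $\rho<\Delta^q$.

This proves the claim, and $F_{\tilde f_p}\in\mathcal L(q,\tau_0)$ by \eqref{Ff}. Since $f_*\le5\eps$, we have $\mathbb P\{\tilde f_p(x)\ne f_*(x)\}\le C(\eps/\rho)^n=C\eps^{\gamma'}$ for every $x\in\R^n$. Lemma~\ref{L1} gives the bound $c\eps^{-\gamma'}$.

\smallskip
\emph{Upper bound.} For $\tau=\tau_0,\tau_0/2,\ldots$, apply Lemma~\ref{L3} with
\[
\sigma:=\max\bigl\{\sigma_{\mu_q}(\tau),\ (\tau\log^2(1/\tau))^{1/(1-q)}\bigr\},\qquad r:=3\mu_q(\sigma),\qquad h:=0.
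\]
If $\tau_0$ is small, then $\sigma\le\tau\le r\le9\sigma^q$ and $R\le90\sqrt n\,\log^{-2}(1/\tau)$. Decreasing $\tau_0$ further, we make the sum of these radii smaller than 1. All the balls $\overline B(x_0,R)$ then lie in $B(0,1)$.

The verification of (H) in Theorem~\ref{T1} needs \eqref{sub} only at points of $U$ with residual below $\tau$, so it remains valid. One halving costs at most
\[
C\tau^{-\gamma_n(q)}\log^n(1/\tau)+C\tau^{-\gamma'}\log^{2nq/(1-q)}(1/\tau).
\]
If $q\le1/(n+1)$, then $2nq/(1-q)\le2\le n$. Otherwise $\gamma'<\gamma_n(q)$. In both cases, the cost is at most $C\tau^{-\gamma}\log^n(1/\tau)$. Summing over the values $\tau>\eps$ completes the proof.
\end{proof}

\section{Induction schemes}\label{S4}

We now use hypothesis \eqref{ind} itself. For $0<q<1$, $s\ge0$ and $0<\tau\le1$, let
\[
m(\tau):=2\tau^{q+s},\qquad\delta(\tau):=\tfrac12\tau^{1+s},\qquad b(\tau):=\tau-\delta(\tau).
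\]
The case $s=0$ is the halving scheme, and larger $s$ means shorter steps. Let $\mathcal I(q,s,V)$ be the class of admissible mappings that satisfy \eqref{ind} for all $u\in\R^n$, $y\in V$ and $\tau\in(0,1]$.

By concavity, $(4/q)(\tau^q-b(\tau)^q)\ge m(\tau)$. Thus, for every $s$, \cite[Theorem~4.7(iii)]{KKT} gives the same estimate
\[
d(x,F^{-1}(y))\le(4/q)\,d(y,F(x))^q\quad\mbox{if}\quad y\in V,\ d(y,F(x))<1.
\]

\begin{theorem}\label{T3}
Let $0<q<1$ and $s\ge0$.
\begin{enumerate}
\item[\rm(i)] $\mathcal I(q,s,\{0\})$ has exponent
$\displaystyle\max\Bigl\{(n-1)(1-q),\ n(1-q)-\frac{ns}{n+1}\Bigr\}$.
\item[\rm(ii)] $\mathcal I(q,s,Y)$ has exponent
$\displaystyle\max\Bigl\{(n-1)(1-q),\ \frac{n(n-1)(1-q)}{n-1+q+ns}\Bigr\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Claims 1--3 give the lower bounds, and Claim 4 gives the upper bounds.

\smallskip
\underline{Claim 1}. \emph{For both classes, $\Nr\ge c\eps^{-(n-1)(1-q)}$.}

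Define $\varphi$ by $\varphi(0)=0$ and $\varphi'=\min\{1,4(2\eps+\varphi)^{1-q}\}$. As long as $\varphi\le\eps$, we have $\varphi'\le12\eps^{1-q}$. Hence \eqref{par} holds for
\begin{equation}\label{ell}
0<\sigma\le\eps,\qquad\ell:=\sigma\eps^{q-1}/24,\qquad0\le h\le\ell.
\end{equation}
Along any route, the level $L$ decreases at a rate of at least $\min\{1,4L^{1-q}\}$. For $\tau\in(0,1]$, this rate is at least $\tau^{1-q}$ while $L\ge\tau/4$.

To verify \eqref{ind}, we may assume $b(\tau)\le f_p(u)-\|y\|<\tau$. Put $t:=\max\{f_p(u)-\delta(\tau),\tau/4\}$. Since $b(\tau)\ge\tau/2$, we have $t<f_p(u)$ and
\begin{equation}\label{step}
(t-\|y\|)_+<b(\tau),\qquad\Lambda(u,t)\le\delta(\tau)\tau^{q-1}=m(\tau)/4.
\end{equation}
For $h=0$, relations \eqref{Ff}, \eqref{route} and \eqref{step} show that $F_{f_p}\in\mathcal I(q,s,Y)$. Apply Lemma~\ref{L2} with $\sigma=\eps$.

\smallskip
\underline{Claim 2}. \emph{For $\mathcal I(q,s,\{0\})$, $\Nr\ge c\eps^{-n(1-q)+ns/(n+1)}$.}

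Keep $\varphi$, and in \eqref{ell} take $\sigma:=\eps^{1+s/(n+1)}$ and $h:=\eps^{q+s}/24\le\ell$. Let $y=0$. The summand $h$ in \eqref{route} is needed only if $f_p(u)\ge\eps$. In that case $\tau>\eps$, so $h<m(\tau)/2$.

By \eqref{step}, $F_{f_p}\in\mathcal I(q,s,\{0\})$. Both $(\ell/\eps)^n$ and $(\ell/\sigma)^{n-1}h/\sigma$ have the claimed order, and Lemma~\ref{L2} applies.

\smallskip
\underline{Claim 3}. \emph{For $\mathcal I(q,s,Y)$, $\Nr\ge c\eps^{-n(n-1)(1-q)/(n-1+q+ns)}$.}

Put $q':=(q+s)/(1+s)\in(0,1)$, and take the examples of Theorem~\ref{T1}(ii) for $\mu_{q'}$. If $b(\tau)\le f_p(u)-\|y\|<\tau$, then $f_p(u)\ge\delta(\tau)$. By \eqref{route} and \eqref{Lam}, $f_p$ can be lowered by $\delta(\tau)$ within distance
\[
\mu_{q'}(\delta(\tau))=\tau^{1+s}+2^{-q'}\tau^{q+s}<m(\tau).
\]
Thus these examples belong to $\mathcal I(q,s,Y)$. The exponent in the claim equals $\gamma_n(q')$.

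\smallskip
\underline{Claim 4}. \emph{Let $\gamma$ be the exponent in {\rm(i)} or {\rm(ii)}. In the corresponding class, a residual below $\tau\le1$ can be brought below $\tau/2$ with $C\tau^{-\gamma}\log^n(2/\tau)$ evaluations.}

Let $0<f(u)<1$. Condition \eqref{ind} with $y=0$, applied with parameters decreasing to $f(u)$, gives
\begin{equation}\label{desc}
\min_{\overline B(u,m(t))}f\le f(u)-\delta(t)
\end{equation}
for $t=f(u)$.

In case (ii), \eqref{desc} holds for all $t\in(0,f(u)]$. Indeed, take $v\in F(u)$, $t'\in(0,t)$ and $y:=(1-t'/\|v\|)v$. Then $d(y,F(u))<t$, and \eqref{ind} provides a $u'\in B(u,m(t))$ with $f(u')<\|v\|-t'+b(t)$. Now let $t'\to t$ and $\|v\|\to f(u)$. In particular, in case (ii), $f$ has no local minimizer with a value in $(0,1)$.

Choose the parameters
\begin{align*}
&\mbox{(i)}&\omega&:=1,&\theta&:=\min\Bigl\{\frac s{n+1},\frac{1-q}n\Bigr\},&h&:=m(\tau),\\
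&\mbox{(ii)}&\omega&:=\max\Bigl\{1,\frac n{n-1+q+ns}\Bigr\},&\theta&:=\frac{\omega(1-q)}n,&h&:=0.
\end{align*}
In both cases, $1+\theta\le\omega(1+s)$ and $0\le\theta\le\omega(1-q)$. Set
\[
\sigma:=\tau^{1+\theta},\qquad k:=\Bigl\lceil\frac{3\sigma}{\delta(\tau^\omega/4)}\Bigr\rceil,\qquad r:=k\,m(\tau^\omega).
\]
Then $\sigma\le\tau$, $h\le r$ and
\begin{equation}\label{rr}
\tau\le\sigma\tau^{-\omega(1-q)}\le r\le C\sigma\tau^{-\omega(1-q)}.
\end{equation}

By \eqref{desc}, from each $u$ with $\tau/4<f(u)<\tau$ there is a step of length at most $m(\tau^\omega)$ that lowers $f$ by at least $\delta(\tau^\omega/4)$. Here we use $t=f(u)$ in case (i) and $t=\tau^\omega/4$ in case (ii).

Let $z$ and $U$ be as in (H). Take such steps from $z$ as long as the current point is in $U$. The first $k$ steps remain in $\overline B(z,r)\subset U$ and lower $f$ by at least $3\sigma$. In case (i), the sequence eventually leaves $U$ because $f\ge0$, and its first point outside $U$ is within distance $h$ of $\bd U$. In case (ii), $\min_Uf\le f(z)-3\sigma$, and this minimum is attained on $\bd U$. So (H) holds in both cases.

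It remains to estimate \eqref{cost} using \eqref{rr}. In case (ii), $(r/\tau)^n\asymp(r/\sigma)^{n-1}\asymp\tau^{-\gamma}$. In case (i), $(r/\tau)^n\asymp\tau^{-n(1-q-\theta)}=\tau^{-\gamma}$. Moreover, $s-\theta\ge ns/(n+1)$, so
\[
\Bigl(\frac r\sigma\Bigr)^{n-1}\Bigl(1+\frac h\sigma\Bigr)\asymp\tau^{-(n-1)(1-q)}+\tau^{-n(1-q)+s-\theta}\le2\tau^{-\gamma}.
\]
This proves Claim 4. Summing over $\tau\in T_\eps$ completes the proof.
\end{proof}

\begin{remark}
1. Among the classes in Theorem~\ref{T3}, the exponent $n(1-q)$ of the direct search is optimal only for $V=\{0\}$ and $s=0$.

2. Shorter steps lower the exponent until $s=(n+1)(1-q)/n$ in case (i), and until $s=(1-q)/n$ in case (ii). The examples in Claim~1 do not depend on $s$. Hence the exponent $(n-1)(1-q)$ cannot be improved even if \eqref{ind} is assumed for all $s$ and all $y$ at once.
\end{remark}

\section{Single-valued setting}\label{S5}

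The mappings $F_f$ have large nonconvex values. We now show that polynomial lower bounds do not depend on this feature.

Following \cite{BJLPS}, we call a map between metric spaces a \emph{Lipschitz quotient} if it is Lipschitz and globally metrically regular with a linear modulus. Compositions of such maps are again of this kind. A Lipschitz quotient vanishing on a hyperplane was constructed by Cs\"ornyei \cite{Cso01}. We need one whose norm is prescribed.

\begin{lemma}\label{L4}
There is a Lipschitz quotient $G:\R_+\times\R^8\to\R^4$ with $\|G(t,z)\|=t$ for all $(t,z)$.
\end{lemma}

\begin{proof}
We first compose three Lipschitz quotients $\R^4\to S^4\to S^4\to S^3$.

The first is the folding map of Alexander and Zorich. Glue two copies of $[0,1]^4$ along their boundaries. With its length metric, this space is bi-Lipschitz homeomorphic to $S^4$. Send $z\in\R^4$ to the point $(d(z_i,2\Z))_{i=1}^4$ of the copy determined by the parity of $\sum_i\lfloor z_i\rfloor$. Each unit lattice cube is mapped isometrically onto a copy, and each of its boundary points belongs to cubes of both parities. Hence the map is 1-Lipschitz, and polygonal paths lift from any starting point with their length preserved.

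For the other two, let $\psi$ be either the squaring map $S^1\to S^1$ or the Hopf map $S^3\to S^2$. Both are Lipschitz, and arcs lift from any starting point to arcs of half the length. By the law of cosines, $a\mapsto\|a\|\psi(a/\|a\|)$ is a norm-preserving Lipschitz quotient. Take its product with the identity of $\R^3$ or $\R$, respectively, and restrict to unit spheres. We obtain Lipschitz quotients $S^4\to S^4$, of degree two, and $S^4\to S^3$.

Since $\pi_4(S^3)=\Z/2\Z$ (cf.\ \cite{Hat02}), the composition of the last two maps is null-homotopic. The homotopy can be made Lipschitz by uniform approximation followed by normalization. Identify $S^3$ with the unit quaternions, and let $P:\R^4\to S^3$ be the composition of all three maps. We have obtained a Lipschitz map $E:[0,1]\times\R^4\to S^3$ with $E(0,\cdot)=1$ and $E(1,\cdot)=P$.

For $i\in\{0,1\}$, an integer $j\equiv i\pmod2$ and $|\log t-j|\le1$, put
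\[
A_i(t,\zeta):=E\bigl(\min\{1,\,2-2|\log t-j|\},\ 2^{-j}\zeta\bigr),\qquad\zeta\in\R^4.
\]
This is well defined for all $t>0$, since the value is 1 when $|\log t-j|=1$. For $z=(\zeta_0,\zeta_1)\in\R^4\times\R^4$, set
\[
G(t,z):=tA_0(t,\zeta_0)A_1(t,\zeta_1),\qquad G(0,z):=0.
\]
Then $\|G(t,z)\|=t$. The local Lipschitz constants of $A_i$ are $O(1/t)$, so $G$ is Lipschitz with an absolute constant $M$.

Given $(t,z)$ and $y\in\R^4$, put $\Delta:=\|y-G(t,z)\|$ and $t':=\|y\|$. Then $|t-t'|\le\Delta$ and $\|y-G(t',z)\|\le(1+M)\Delta$. If $t'=0$, then $G(t',z)=y$.

Otherwise choose an integer $j$ with $|\log t'-j|\le1/2$. The corresponding factor $A_i(t',\cdot)$ equals $P(2^{-j}\cdot)$. Multiplication by a unit quaternion is an isometry, and $P$ is a Lipschitz quotient. Hence we can achieve $G(t',z')=y$ by moving $\zeta_i$ a distance $O(2^j\Delta/t')=O(\Delta)$.
\end{proof}

\begin{theorem}\label{T4}
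There is an absolute constant $A\ge1$ with the following property. Let $\mu$ be a modulus. Let $\mathcal E$ be the class of admissible single-valued mappings $\R^{n+9}\to\R^4$ that are globally metrically regular with modulus $A\mu$. Then
\[
\Nr(\mathcal E,\eps/A)\ge cK_\mu(\eps)\quad\mbox{for}\quad0<\eps<1/2,
\]
where $K_\mu$ is given by \eqref{K} in dimension $n$.
\end{theorem}

\begin{proof}
Take the functions $f_p$ from the proof of Theorem~\ref{T1}(ii), and put
\[
\Phi_p(x,u,z):=G(f_p(x)+|u|,z),\qquad(x,u,z)\in\R^n\times\R\times\R^8.
\]
The function $f_p(x)+|u|$ can be changed from its value $t$ to any $t'\ge0$ by a move of length at most $2\mu(|t-t'|)$. Indeed, if $t'\ge f_p(x)$, we change only $u$. Otherwise, we replace $u$ by 0 and $x$ by a nearest point of $[f_p\le t']$, at which $f_p=t'$.

Combine this with Lemma~\ref{L4} and the inequalities $\mu(t)\ge2t$ and $\mu(at)\le a\mu(t)$ for $a\ge1$. We find absolute constants $1\le A'\le A$ such that $\Phi_p/A'$ is admissible and globally metrically regular with modulus $A\mu$.

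One evaluation of $f_p$ suffices to evaluate $\Phi_p/A'$. Moreover, $\|\Phi_p(x,u,z)\|/A'\le\eps/A$ implies $f_p(x)\le\eps$. The lower bound for the family $(f_p)$ therefore applies.
\end{proof}

For $\mu=\mu_q$ and $d\ge11$ unknowns, Theorem~\ref{T4} gives a lower bound with exponent $\gamma_{d-9}(q)>(d-10)(1-q)$. Corollary~\ref{C1} gives an upper bound with exponent $\gamma_d(q)<d(1-q)$.

\section{Concluding remarks}\label{S6}

For Lipschitz set-valued mappings on $\R^n$, hypotheses that give the same H\"older error bound can have different computational value. For example, take $n=2$ and $q=1/2$. The optimal exponent is $1$ under the error bound alone and $2/3$ under global regularity. It is $1/2$ under the induction hypothesis with sufficiently short steps.

Three questions are left open.

1) Our upper and lower bounds differ by logarithmic factors. We do not know whether the factor $\log^n(2\tau/\sigma)$ can be removed from Lemma~\ref{L3}.

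2) The exact exponent for single-valued mappings is not determined. Theorem~\ref{T4} does not cover square systems or systems with fewer than four equations.

3) The examples are nonsmooth, and the procedures receive only values of $F$. We have not treated smooth data or procedures with access to generalized derivatives.

\end{document}
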